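# Three Lipschitz Equality Constraints Make Strict Differentiability Indispensable in the Limiting-Subdifferential Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonsmooth discrete maximum principle has been stated with the Michel–Penot subdifferential for differentiable dynamics, and with the limiting subdifferential for strictly differentiable dynamics. We prove that the second version fails for merely differentiable dynamics, even when each constraint is subdifferentiated separately. The counterexample is finite-dimensional and has three Lipschitz equality constraints, compact convex control sets and no abstract target set. Three is the least possible number when the dynamics are continuous and the velocity sets are convex near the optimal trajectory. We also deduce that no subdifferential contained in both the limiting and the Michel–Penot subdifferential satisfies the Lagrange multiplier rule for all Lipschitz equality constraints. The main step is a Lipschitz map from $\mathbb R^{24}$ to $\mathbb R^3$ whose components have uniformly nonzero, almost mutually orthogonal limiting subgradients, but whose zeros in a cube are removed by arbitrarily small continuous perturbations.

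**Keywords.** Discrete maximum principle, limiting subdifferential, Michel–Penot subdifferential, equality constraints.

## I. INTRODUCTION AND PRELIMINARIES

We study the problem

$$
\left\{\begin{array}{l}
\text{Minimize } \varphi_0(X),\qquad X=(x(1),\dots,x(N)),\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t=0,\dots,N-1,\\
x(0)=x_0\in\mathbb R^n,\\
\varphi_j(X)\le 0,\quad j=1,\dots,r_1,\\
\varphi_j(X)=0,\quad j=r_1+1,\dots,r_1+r_2 .
\end{array}\right. \tag{1}
$$

Let $(\bar x,\bar u)$ be an optimal process and $\bar X=(\bar x(1),\dots,\bar x(N))$. Our standing assumption is the following.

**(A)** The functions $\varphi_j$ are Lipschitz near $\bar X$. Each $\bar x(t)$, $t<N$, has a neighborhood on which the maps $f(t,\cdot,u)$, $u\in U(t)$, are continuous and the sets $f(t,x,U(t))$ are convex. The map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$.

Shvartsman [9] states two maximum principles for (1). One uses the convex Michel–Penot subdifferential $\partial^M$ and rests on Ioffe's multiplier rule [6]. The other uses Mordukhovich's nonconvex limiting subdifferential $\partial^L$ [7] and requires strictly differentiable dynamics. As [9] points out, neither subdifferential contains the other, and the method needs only a multiplier rule and a chain rule. It is therefore natural to ask whether strict differentiability can be dropped, and whether some subdifferential has the advantages of both.

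Several results are close to these questions. Halkin [5] showed that the classical multiplier rule does not need strict differentiability. Ye [13], [14] treated mixtures of differentiable and Lipschitz data, and Dolgopolik [4] treated quasidifferentiable data. Treiman's linear generalized gradient is contained in both $\partial^L$ and $\partial^M$ and has a multiplier rule for inequalities [11]. His rule for equalities [12] either falls back on $\partial^L$ or needs a qualification condition.

On the negative side, Sussmann [10], using an example of Bressan [2], showed that the continuous-time principle for merely differentiable dynamics can fail with the Clarke or limiting normal cone to a closed target set. This does not decide the case of functional constraints, since describing the set by its distance function produces trivial multipliers.

Recall that $\xi$ is a Fréchet subgradient of a locally Lipschitz function $\psi$ at $x$ if $\psi(x')\ge\psi(x)+\langle\xi,x'-x\rangle-o(|x'-x|)$. The set $\partial^L\psi(x)$ consists of the limits of such vectors taken at points tending to $x$. We also use the larger set
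$$\partial^0\psi(x)=\partial^L\psi(x)\cup\big(-\partial^L(-\psi)(x)\big).$$
The standard calculus of $\partial^L$ is found in [7], [8]. About $\partial^M$ we need only that it reduces to the gradient at a point of differentiability.

Put $H(t,p,x,u)=p^Tf(t,x,u)$. We say that the *limiting maximum principle* holds if there exist

(a) numbers $\lambda_j$, not all zero, with $\lambda_j\ge0$ for $j\le r_1$ and $\lambda_j\varphi_j(\bar X)=0$ for $1\le j\le r_1$,

(b) vectors $z_j^*=(z^*_{1j},\dots,z^*_{Nj})\in\partial^L(\lambda_j\varphi_j)(\bar X)$,

such that the solution of
$$
p(N)=-\sum_j z^*_{Nj},\qquad p(t)=H_x(t,p(t+1),\bar x(t),\bar u(t))-\sum_j z^*_{tj}\quad(0<t<N) \tag{2}
$$
satisfies
$$
H(t,p(t+1),\bar x(t),\bar u(t))=\max_{u\in U(t)}H(t,p(t+1),\bar x(t),u)\quad(0\le t<N). \tag{3}
$$

**Theorem 1.** *(i) For every $r_2\ge3$ there is a problem (1) with $r_1=0$ and an optimal process satisfying (A) for which the limiting maximum principle fails, even with $\partial^0$ in place of $\partial^L$. The control sets are compact and convex, and the dynamics are locally Lipschitz and differentiable everywhere.*

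*(ii) If (A) holds and $r_2\le2$, the limiting maximum principle holds.*

Part (i) is the main assertion, and the easier part (ii) shows that it is sharp. Convexity is assumed in [9] only at $\bar x(t)$. Requiring it nearby strengthens (i), and in (ii) it lets us combine variations made at different times.

For a general subdifferential $\partial$ of locally Lipschitz functions, consider the following forms of the two rules used in [9].

**Lagrange Multiplier Rule.** If $\bar y$ locally minimizes $\psi_0$ subject to $\psi_1=\dots=\psi_r=0$, then $0\in\sum_j\partial(\lambda_j\psi_j)(\bar y)$ for some $\lambda\ne0$.

**Chain Rule.** If $G$ is locally Lipschitz and differentiable at $\bar y$, then $\partial(\psi\circ G)(\bar y)\subset G'(\bar y)^T\partial\psi(G(\bar y))$.

**Corollary.** *Let $\partial$ be defined for all locally Lipschitz functions on Euclidean spaces.*

*(a) If $\partial\subset\partial^0$ and the Chain Rule holds, then the Lagrange Multiplier Rule fails for $r=3$.*

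*(b) If $\partial\subset\partial^0\cap\partial^M$, then the Lagrange Multiplier Rule fails for $r=6$.*

Part (b) assumes no calculus for $\partial$. The negative results all come from the next theorem, where $\|\cdot\|$ is the $\ell^1$ norm.

**Theorem 2.** *For every $\omega\in(0,1)$ there are a Lipschitz map $F=(F_1,F_2,F_3):(\mathbb R^8)^3\to\mathbb R^3$, a number $\delta>0$ and a closed cube $V$ with the following properties.*

*(a) For all $x$ and $j$, every $\xi=(\xi_1,\xi_2,\xi_3)\in\partial^0F_j(x)$ satisfies*
$$
\|\xi_j\|\ge\delta,\qquad \sum_{i\ne j}\|\xi_i\|\le\omega\|\xi_j\|. \tag{4}
$$

*(b) $F$ vanishes at an interior point $x^*$ of $V$, but on $V$ it is a uniform limit of continuous maps without zeros.*

**Remark 1.** By (4) and the triangle inequality,
$$
\|\zeta_1+\zeta_2+\zeta_3\|\ge(1-\omega)\delta\sum_j|\lambda_j|\qquad\text{for }\zeta_j\in\partial^0(\lambda_jF_j)(x_j), \tag{5}
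$$
even at three unrelated points $x_j$. This is much stronger than metric regularity of $F$, which concerns only $\partial^L(\sum_j\lambda_jF_j)$. Metric regularity alone would not suffice for Theorem 1(i), because the principle subdifferentiates each constraint separately.

The idea of the construction is as follows. The sets where $F_j$ is positive or negative are unions of thin tubes on infinitely many scales. Each tube leads into a thicker one of the same sign, which keeps the subgradients away from zero. Each tube is also cut by a movable gate. The gates allow the other two components to be perturbed so that they have no common zero on the tube. Only tubes of consecutive scales touch, so the estimates do not deteriorate.

The gate adapts the classical example of a continuous multifunction without a continuous selection [1]. For another construction of a metrically regular Lipschitz map with a pathological zero set, see Csörnyei [3].

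## II. PROOF OF THEOREM 2

In this section $|\cdot|$ is the maximum norm. A *path* is a 1-Lipschitz map $[0,\ell]\to\mathbb R^{24}$, and $\ell\ge0$ is its *duration*. Signs are denoted by $\sigma,\tau$. Set
$$K=400,\quad Q=10^6,\quad L=10^8,\quad \eta=10^{-10},\quad \varepsilon=10^{-15}\omega,\quad \kappa=1000\varepsilon,\quad s_k=\varepsilon^k .$$
Note that $\kappa\le\omega\eta/16$.

Split $x\in\mathbb R^{24}$ into six blocks $(a^k,b^k)\in\mathbb R\times\mathbb R^3$, indexed modulo 6. A *level* $k\ge1$ belongs to the component $j\in\{1,2,3\}$ with $j\equiv k\pmod 3$. The blocks $j$ and $j+3$ form the $j$-th factor $\mathbb R^8$. We call their coordinates *own* for this component and its levels, and the other sixteen *foreign*. We write $l\prec k$ if $1\le l<k$ and $l\equiv k\pmod3$.

### A. Three tools

**Continuation.** We shall use the following fact.

**(P)** Let $\phi$ be continuous, $Y$ a subspace and $C\in\mathbb R$. Suppose that whenever $\phi(x)<C$, there is $e\in Y$ with $|e|\le1$ and $\phi(x+te)\ge\phi(x)+t/2$ for small $t>0$. Then from every $x$ there is a path $\beta$ in $x+Y$, of duration at most $2(C-\phi(x))_+$, which satisfies $\phi(\beta(t))\ge\phi(x)+t/2$ and ends in $\{\phi\ge C\}$.

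Indeed, by the Arzelà–Ascoli theorem, some path satisfying the inequality and the bound on duration has maximal duration. If it ended in $\{\phi<C\}$, it could be extended.

**Grids.** Let $d_k^+(x)$ be the median of the three numbers $\operatorname{dist}(b^k_i,8s_k\mathbb Z)$, and let $d_k^-=4s_k-d_k^+$. These functions are nonnegative and 1-Lipschitz. The set $\Gamma_k^\sigma=\{d_k^\sigma=0\}$ consists of the points whose $b^k$ lies on the edges of a cubic grid of mesh $8s_k$. Write $s=s_k$.

**(G0)** From any point there is a polygonal path, moving only $b^k$, along which $d_k^\sigma$ decreases at unit rate until it vanishes.

To obtain it, move each $b_i^k$ to the nearest vertex coordinate of the grid and stop it there.

**(G1)** Any $x,x'\in\Gamma^\sigma_k$ are joined in $\Gamma_k^\sigma$ by a path of duration at most $7|x-x'|$, along which the coordinates outside $b^k$ vary linearly.

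Let $\Delta$ be the distance between their blocks $b^k$. If $\Delta<8s$, these blocks lie on equal or intersecting grid lines, and $2\Delta$ suffices. Otherwise, passing through the nearest vertices takes at most $8s+3(\Delta+8s)\le7\Delta$.

**(G2)** Every path $\beta$ of duration $\ell$ has a *grid copy* $\gamma$ in $\Gamma_k^\sigma$, of duration at most $14(\ell+8s)$, with the following properties. Its endpoints are within $4s$ of those of $\beta$, and it starts at $\beta(0)$ if $\beta(0)\in\Gamma_k^\sigma$. Each $\gamma(t)$ is within $116s$ of some $\beta(t')$ with $t\le14(t'+8s)$. Coordinates outside $b^k$ that are constant on $\beta$ keep their values on $\gamma$.

To obtain it, sample $\beta$ at the multiples of $8s$ and at $\ell$. Move the samples to the grid by (G0), and join consecutive ones by (G1). Each piece takes at most $112s$.

**The gate.** Let $o(\alpha)=\frac12(\cos\alpha,\sin\alpha)$. For $q\in\mathbb R^2\setminus\{0\}$ let $\angle(\alpha,q)\in[0,\pi]$ be the angle between $o(\alpha)$ and $-q$. With $|\cdot|_2$ the Euclidean norm, put
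$$\Theta(\alpha,q)=\min\Big\{1,\ \angle(\alpha,q)+12\big||q|_2-\tfrac12\big|-2\Big\},\qquad\Theta(\alpha,0)=1 .$$
Then $-2\le\Theta\le1$, and $\Theta=1$ for $|q|_2\le1/4$. Hence $\Theta$ is 1-Lipschitz in $\alpha$ and 25-Lipschitz in $q$.

If $\Theta<1$, the angle is less than $3<\pi$. Moving $\alpha$ in a suitable direction therefore increases $\Theta$ at unit rate for a short time. Finally,
$$
\Theta(\alpha,q)>-1\ \Longrightarrow\ |q+o(\alpha)|\ge1/40. \tag{6}
$$
This is clear for $q=0$. Otherwise either the angle exceeds $1/2$ or $||q|_2-\frac12|>1/24$, and in both cases $|q+o(\alpha)|_2>1/24$.

### B. The construction

We define functions $v_k^\sigma$, whose positivity sets are the tubes, and maps $g_k:\mathbb R^{24}\to[-1,1]^3$, which will give the perturbations. Start with
$$v_k^\sigma=\sigma b_1^k-s_k\quad(k=1,2,3),\qquad g_3=(1,1,1).$$

Let $k\ge4$ belong to the component $j$. Let $q_k$ be the pair of components of $g_{k-1}$ other than the $j$-th. Define the gate function and the clearance from earlier tubes by
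$$h_k(x)=s_k\Theta\big(a^k/s_k,q_k(x)\big),\qquad
c_k^\sigma=\min\{-v_l^\tau:\ l\prec k,\ (l,\tau)\ne(k-3,\sigma)\}.$$

Call a path $\gamma:[0,\ell]\to\Gamma_k^\sigma$ *admissible for $x$* if its coordinate $a^k$ and its foreign coordinates are constantly equal to those of $x$. It need not start at $x$. Put
$$
J(x,\gamma)=\min\Big\{\min_t\big[c_k^\sigma(\gamma(t))-\eta t\big],\ \ v_{k-3}^\sigma(\gamma(\ell))-\eta\ell,\ \ s_{k-3}-\eta\ell\Big\}-29|x-\gamma(0)| .
$$
The maximum of $J(x,\cdot)$ over admissible paths is attained, since a maximizing sequence has bounded durations and initial points. Define
$$
w_k^\sigma(x)=\max_\gamma J(x,\gamma)-528s_k,
$$
$$
\rho_k^\sigma=\min\Big\{h_k,\ \frac{w_k^\sigma}{128},\ \frac{s_k}2+\frac{\varepsilon^3w_k^\sigma}4\Big\},\qquad v_k^\sigma=\rho_k^\sigma-d_k^\sigma . \tag{7}
$$

Let $\Pi$ truncate each coordinate to $[-1,1]$. Define $g_k$ by
$$
\begin{aligned}
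(g_{k,i})_{i\ne j}&=\Pi\big(40(q_k+o(a^k/s_k))\big),\\
g_{k,j}&=\Pi\big(g_{k-1,j}+2(1+v_k^+/s_k)_+-2(1+v_k^-/s_k)_+\big).
\end{aligned} \tag{8}
$$

We claim that *$v_k^\sigma$ is 3-Lipschitz in the own coordinates and $\kappa$-Lipschitz in the foreign ones, and $g_k$ is $(40/s_k)$-Lipschitz.* This is clear at the start. Assume it below level $k$.

The dependence of $h_k$ on $x$ through $q_k$ has Lipschitz constant at most $25s_k\cdot40/s_{k-1}=\kappa$. The function $w_k^\sigma$ is 29-Lipschitz in the own coordinates other than $a^k$, because these do not affect admissibility. Translating paths shows that it is 3-Lipschitz in $a^k$ and $\kappa$-Lipschitz in the foreign coordinates. The claim for $v_k^\sigma$ now follows from (7). The two expressions in (8) have Lipschitz constants at most $(1600\varepsilon+20)/s_k$ and $(40\varepsilon+16)/s_k$, which completes the induction.

The same estimates show that
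$$
\rho_k^\sigma\ \text{ is }\tfrac14\text{-Lipschitz in }(b^k,b^{k+3}). \tag{9}
$$

The definition of $J$ gives $w_k^\sigma\le s_{k-3}$ and $w_k^\sigma\le c_k^\sigma-528s_k$. Consequently, for $k\ge4$,
$$
v_k^\sigma\le\rho_k^\sigma\le\tfrac34s_k,\qquad\qquad v_k^\sigma(x)>-s_k\ \Longrightarrow\ c_k^\sigma(x)>Ks_k . \tag{10}
$$
For all $k\ge1$ we also have
$$
v_k^++v_k^-\le-2s_k . \tag{11}
$$

Finally, put
$$F_j=\Big(\sup_k v_k^+\Big)_+-\Big(\sup_k v_k^-\Big)_+ ,$$
where $k$ runs over the levels of the component $j$. By (10) and (11) the two terms are never both positive. Near a point where one is positive, it is a finite maximum. The function $F_j$ is Lipschitz, with constant at most $2\kappa$ in the foreign coordinates.

### C. Leaving and reaching the tubes

**Lemma 1.** *Let $\Sigma$ be a finite set of pairs $(l,\tau)$ whose levels belong to one component, and let $m$ be the largest of these levels. Suppose that $v_l^\tau(x)>-\min\{s_l,Ks_m\}$ for all $(l,\tau)\in\Sigma$. Then there is a direction $e$, $|e|\le1$, involving only $b^m,b^{m+3}$, such that $v_l^\tau(x+te)\le v_l^\tau(x)-t/2$ for all $(l,\tau)\in\Sigma$ and small $t>0$.*

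*Proof.* By (11), each level occurs with at most one sign. Let $(l',\tau'),(l,\tau)\in\Sigma$ with $l'<l$. By (10),
$$c_l^\tau(x)>Ks_l\ge Ks_m>-v_{l'}^{\tau'}(x),$$
which forces $l'=l-3$. Thus there are at most two pairs, and they use different blocks.

For $l\le3$, move $b_1^l$ in the direction $-\tau$. For $l\ge4$ we have $d_l^\tau(x)<2s_l$. Applying (G0) to $d_l^{-\tau}$ increases $d_l^\tau$ at unit rate. By (9), these moves made simultaneously have the required effect. ∎

Apply Lemma 1 to the pairs attaining the maximum in $|F_j(x)|$. If $F_j(x)\ne0$, we get an own direction $e$, $|e|\le1$, with
$$
|F_j(x+te)|\le|F_j(x)|-t/2\quad\text{for small }t>0. \tag{12}
$$

**Lemma 2.** *Let $k\ge1$ and $\mu=c_{k+3}^\sigma(x)\ge0$.*

*(a) There is a path $\beta$ from $x$, of duration at most $Ls_k$ and moving only $a^k,b^k,b^{k+3}$, which ends in $\{v_k^\sigma\ge s_k/2\}$ and satisfies*
$$
c_{k+3}^\sigma(\beta(t))\ge\min\{(\mu+t/2)/K,\ s_k\}. \tag{13}
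$$

*(b) $w_{k+3}^\sigma(x)\ge\min\{\mu/K,\ s_k/4\}-1000s_{k+3}$.*

*Proof.* We first show that (a) implies (b). Write $s=s_{k+3}$, and let $\gamma$ be the grid copy of $\beta$ in $\Gamma_{k+3}^\sigma$. It is admissible for $x$. Since $14\eta\le1/(2K)$ and $14\eta L\le1/4$, (G2) and (13) give
$$
\begin{aligned}
c_{k+3}^\sigma(\gamma(t))-\eta t&\ge\min\{(\mu+t'/2)/K,\ s_k\}-348s-14\eta(t'+8s)\\
&\ge\min\{\mu/K,\ 3s_k/4\}-349s .
\end{aligned}
$$
The other two entries of the minimum in $J$ are at least $s_k/4-13s$. Also $29|x-\gamma(0)|\le116s$. Since $349+116+528<1000$, (b) follows.

We prove (a) by induction. For $k\le3$ we have $c_{k+3}^\sigma=\sigma b_1^k+s_k$, and it suffices to move $b_1^k$ in the direction $\sigma$ for time $3s_k$.

Let $k\ge4$. Put $s=s_k$ and $c=\min\{-v_l^\tau:l\prec k,\ \tau=\pm\}$. Then
$$c_{k+3}^\sigma=\min\{c,-v_k^{-\sigma}\},\qquad c\le c_k^\sigma.$$
The path has four parts.

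*1. Leave the nearby tubes.* Let $\phi=\min\{c,-Kv_k^{-\sigma}\}$, so that $\phi(x)\ge\mu$. Wherever $\phi<Ks$, the pairs attaining this minimum satisfy the hypothesis of Lemma 1. By (P), in time at most $2Ks$ we reach a point with $c\ge Ks$ and $v_k^{-\sigma}\le-s$. Along the way $c_{k+3}^\sigma\ge\phi/K$, which gives (13).

*2. Reach the grid.* Use (G0) to reach $\Gamma_k^\sigma$ in time at most $4s$. By (9), $v_k^{-\sigma}$ decreases. Moreover, $c\ge388s$ throughout. The rest of the path stays in $\Gamma_k^\sigma$, where $v_k^{-\sigma}\le-3s$.

*3. Move away from the earlier tubes.* Wherever $c<Qs$, the pairs attaining the minimum in $c$ satisfy the hypothesis of Lemma 1, because $Qs\le s_{k-3}$. By (P) there is a path of duration at most $2Qs$, on which $c\ge388s$, ending in $\{c\ge Qs\}$. Follow its grid copy in $\Gamma_k^\sigma$. On the copy $c\ge388s-348s\ge s$, and at its end $c\ge(Q-12)s$.

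*4. Leave the gate.* Wherever $h_k<s/2$, moving $a^k$ increases $h_k$ at rate at least $1-\kappa$. By (P) we reach $\{h_k\ge s/2\}$ in time at most $5s$, with $c\ge(Q-27)s$ throughout.

In parts 2–4 we have $c_{k+3}^\sigma\ge s$, so (13) holds. The total duration is at most $(2K+4+14(2Q+8)+5)s\le Ls$. At the endpoint, assertion (b) for $k-3$ yields
$$w_k^\sigma\ge\min\{(Q-27)s/K,\ s_{k-3}/4\}-1000s\ge64s.$$
Since $d_k^\sigma=0$ there, (7) gives $v_k^\sigma\ge s/2$. ∎

### D. The subgradients

Put $\delta=\eta\varepsilon^3/8$. The inequalities (4) are preserved by limits and by a change of sign. It is therefore enough to prove them for vectors $\xi$ satisfying, for some sign $\sigma$,
$$
\limsup_{x'\to x}\frac{\sigma F_j(x')-\sigma F_j(x)-\langle\xi,x'-x\rangle}{|x'-x|}\le0. \tag{14}
$$
Let $\xi'$ and $\xi''$ be the own and foreign parts of $\xi$. We always have $\|\xi''\|\le2\kappa$. Hence (4) follows whenever $\|\xi'\|\ge1/2$.

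*Case 1: $\sigma F_j(x)<0$.* Here (12) gives $\|\xi'\|\ge1/2$.

*Case 2: $F_j(x)=0$.* All the functions $v_l^\tau$ of this component are nonpositive at $x$, so Lemma 2 applies at each of its levels $k$. An own displacement of size at most $Ls_k$ thus raises $\sigma F_j$ to at least $s_k/2$. Letting $k\to\infty$ gives $\|\xi'\|\ge1/(2L)\ge\delta$.

Let $z$ be a foreign vector with $|z|\le1$. Then $|F_j(x+tz)|\le2\kappa t$. By (12) and (P), an own displacement of size at most $4\kappa t$ takes $x+tz$ to a zero of $F_j$. Now (14) gives $0\le\langle\xi'',z\rangle+4\kappa\|\xi'\|$. Therefore $\|\xi''\|\le4\kappa\|\xi'\|\le\omega\|\xi'\|$.

*Case 3: $\sigma F_j(x)=v_k^\sigma(x)>0$.* If $k\le3$, or if $k\ge4$ and $d_k^\sigma(x)>0$, moving $b^k$ increases $v_k^\sigma$ at rate at least $1/2$. In the second situation this follows from (G0) and (9). So assume that $k\ge4$ and $x\in\Gamma_k^\sigma$.

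Let $\gamma$ maximize $J(x,\cdot)$. It starts at $x$. Otherwise we could prefix it by the path from (G1). This would lower the minimum in $J$ by at most $7(3+\eta)|x-\gamma(0)|$ and remove the larger penalty $29|x-\gamma(0)|$.

Its duration is positive. Otherwise
$$J(x,\gamma)\le v_{k-3}^\sigma(x)\le v_k^\sigma(x)\le s_k,$$
contradicting $w_k^\sigma(x)>0$. Using the tails of $\gamma$ as competitors, we obtain
$$w_k^\sigma(\gamma(t))\ge w_k^\sigma(x)+\eta t .$$

Take a foreign vector $z$ with $|z|\le1/\omega$. Obtain $x_t$ from $\gamma(t)+tz$ by changing $a^k$ by $\pm\eta t/8$. If $h_k(x)<s_k$, choose the sign that increases $\Theta$. Then $x_t\in\Gamma_k^\sigma$, and
$$w_k^\sigma(x_t)-w_k^\sigma(x)\ge\big(\eta-\tfrac38\eta-\kappa/\omega\big)t\ge\eta t/2.$$

If $h_k(x)<s_k$, then, since $\gamma$ keeps $a^k$ fixed, for small $t$ we have
$$h_k(x_t)-h_k(x)\ge(\eta/8-\kappa/\omega)t\ge\eta t/16 .$$
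If $h_k(x)=s_k$, then by (10) $h_k$ does not attain the minimum in (7) near $x$. In either case $v_k^\sigma(x_t)\ge v_k^\sigma(x)+\delta t$ for small $t$.

The own part of $x_t-x$ has norm at most $t$. Thus (14) gives $\delta\le\|\xi'\|+\langle\xi'',z\rangle$. Minimizing over $z$, we obtain $\|\xi'\|\ge\delta+\|\xi''\|/\omega$. This proves assertion (a).

### E. The zeros

Let $V=\{|x|\le s_3/2\}$, and let $x^*$ minimize $|F(x)|+|x|/4$ on $\mathbb R^{24}$. If $F(x^*)\ne0$, apply (12) simultaneously to all nonzero components. This decreases $|F|$ at rate at least $1/2-2\kappa>1/4$, which is impossible. Hence $F(x^*)=0$. Moreover $|x^*|\le4|F(0)|\le4s_4$, so $x^*$ is interior to $V$.

Call a continuous map $g:\mathbb R^{24}\to[-1,1]^3$ *$k$-compatible* if $|g|\equiv1$ and, for each level $l$ with $4\le l\le k$, belonging to a component $i$, we have $g_i=\sigma$ on $\{v_l^\sigma\ge0\}$ for both signs.

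**Lemma 3.** *The map $g_k$ is $k$-compatible. For $k\ge4$ there is a $(40/s_k)$-Lipschitz map $\hat g_k$ such that all maps on the segments $[g_{k-1},\hat g_k]$ and $[\hat g_k,g_k]$ are $(k-1)$-compatible.*

*Proof.* The map $g_3$ is 3-compatible. Let $k\ge4$ belong to $j$, and assume that $g_{k-1}$ is $(k-1)$-compatible. Let $\hat g_k$ take its $j$-th component from $g_{k-1}$ and the other two from $g_k$. Since $|o(\alpha)|\le1/2$, every component of $g_{k-1}(x)$ equal to $\pm1$ is unchanged in $\hat g_k(x)$. This settles the first segment.

On the second segment only the $j$-th component changes, and only where $v_k^\sigma>-s_k$ for some $\sigma$. At such a point $h_k>-s_k$. By (6) and (8), one of the other two components equals $\pm1$, so the norm remains 1.

If $l\prec k$, $l\ge4$ and $v_l^\sigma(x)\ge0$, then (10) gives $v_k^{-\sigma}(x)\le-s_k$. Thus the $j$-th component remains $\sigma$. This settles the second segment.

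Finally, (8) and (11) give $g_{k,j}=\sigma$ on $\{v_k^\sigma\ge0\}$. ∎

Let $g$ be $k$-compatible and $x\in V$. Choose $i$ with $g_i(x)=\sigma\in\{\pm1\}$. Then $v_l^{-\sigma}(x)<0$ for all levels $l\le k$ of the component $i$. For $l\le3$ this holds because $x\in V$, and for $l\ge4$ by compatibility. By (10), $\sigma F_i(x)\ge-s_{k+1}$. Consequently,
$$
F(x)+\theta y\ne0\qquad\text{if }x\in V,\quad |y-g(x)|\le\tfrac12,\quad\theta\ge s_k . \tag{15}
$$
In particular, the maps $F+s_kg_k$ have no zeros in $V$ and converge uniformly to $F$. Theorem 2 is proved. ∎

## III. PROOF OF THEOREM 1 AND OF THE COROLLARY

### A. The counterexample

Take $F$ from Section II with $\omega=1/2$. Mollify each $g_k$ and $\hat g_k$ with uniform error at most $1/2$. This preserves the bound 1 and the Lipschitz constants.

Define a family $\tilde g(\cdot,\theta)$, $\theta>0$, from the mollified maps. For $\theta\ge s_3$ use $g_4$. As $\theta$ decreases from $s_{k-1}$ to $s_k$, $k\ge4$, run along the broken line $g_k,\hat g_{k+1},g_{k+1}$. For all $k$ use the same smooth parametrization by $\theta/s_k$, constant near the three vertices.

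The map $\theta\tilde g(x,\theta)$ is smooth for $\theta>0$. Its derivative is bounded, because on $[s_k,s_{k-1}]$ we have $40\theta/s_{k+1}\le40\varepsilon^{-2}$, and $\theta\,\partial_\theta\tilde g$ is bounded independently of $k$. For $y\in\mathbb R$ put
$$E(x,y)=y^2\tilde g(x,y^2)\quad(y\ne0),\qquad E(x,0)=0 .$$
Then $E$ is locally Lipschitz and $|E|\le y^2$. It is therefore differentiable everywhere, and $E'(x,0)=0$. By Lemma 3 and (15),
$$
F(x)+E(x,y)\ne0\qquad\text{for }x\in V,\ y\ne0. \tag{16}
$$

*Proof of Theorem 1(i).* Let $N=2$, write the state as $(x,y,z)\in\mathbb R^{24}\times\mathbb R\times\mathbb R^3$, and start at the origin. Set
$$U(0)=V\times[-1,1],\qquad f(0,(x,y,z),u)=(u,0),$$
$$U(1)=\{0\},\qquad f(1,(x,y,z),u)=(x,y,E(x,y)).$$
The cost and the three equality constraints depend only on the final state:
$$\varphi_0=y,\qquad\varphi_j=F_j(x)+z_j\quad(j=1,2,3).$$
By (16) every feasible process has $y=0$. Hence $\bar u(0)=(x^*,0)$ gives an optimal process, and (A) holds.

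Suppose that the maximum principle holds with $\partial^0$. Since $E'(x^*,0)=0$, equation (2) gives
$$p(1)=-(\zeta_1+\zeta_2+\zeta_3,\ \lambda_0,\ 0),\qquad\zeta_j\in\partial^0(\lambda_jF_j)(x^*).$$
The control $\bar u(0)$ is interior to $U(0)$. Thus (3) forces $\lambda_0=0$ and $\zeta_1+\zeta_2+\zeta_3=0$. By (5) all the multipliers vanish, a contradiction.

For $r_2>3$, append $r_2-3$ state coordinates. Let them be chosen freely in $[-1,1]$ at the first step, copied at the second, and required to vanish. Their multipliers are zero by (3). ∎

*Proof of the Corollary.* (a) By (16), the point $(x^*,0)$ locally minimizes $y$ subject to $F(x)+E(x,y)=0$. The cost and constraints are the compositions of the functions $\varphi_j$ above with $G(x,y)=(x,y,E(x,y))$. The two rules give $\lambda_0=0$ and $\sum_j\zeta_j=0$ with $\zeta_j\in\partial^0(\lambda_jF_j)(x^*)$. By (5), $\lambda=0$.

(b) The point $(x^*,0,0)$ locally minimizes $y$ subject to $F(x)+z=0$ and $z-E(x,y)=0$. Use $\partial\subset\partial^0$ for the first three constraints, and $\partial\subset\partial^M$ for the last three, whose gradients are the coordinate vectors of $z$. The $x$- and $y$-components of the multiplier rule, together with (5), give $\lambda_0=\dots=\lambda_3=0$. The $z$-components then show that the remaining multipliers vanish. ∎

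**Remark 2.** The example also works in continuous time. Let $(\dot x,\dot y,\dot z)=(u,0)$ on $[0,1]$, with $u\in V\times[-1,1]$, and let $(\dot x,\dot y,\dot z)=(0,0,E(x,y))$ on $(1,2]$. The reachable final states are the same as above, and the constant control $(x^*,0)$ is optimal. Its classical adjoint is constant, so the same contradiction results.

### B. At most two equality constraints

We prove Theorem 1(ii). As in [4], [5], feasible points are produced by a topological argument. Norms are now Euclidean.

*Step 1: finitely many variations.* Fix pairs $(t_i,u_i)$ with $u_i\in U(t_i)$, $i=1,\dots,\nu$. For $y\in\mathbb R^\nu$ near $0$, set $x^y(0)=x_0$ and
$$x^y(t+1)=f(t,x^y(t),\bar u(t))+\sum_{i:\,t_i=t}y_i\big[f(t,x^y(t),u_i)-f(t,x^y(t),\bar u(t))\big].$$
By (A), the map $G(y)=(x^y(1),\dots,x^y(N))$ is continuous near $0$ and differentiable at $0$. For small $y\ge0$ it gives a trajectory of the system. Put $B=G'(0)$.

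We claim that there are $\lambda_j,z_j^*$ satisfying conditions (a), (b) of the maximum principle with
$$
\sum_j|\lambda_j|=1,\qquad B^T\sum_jz_j^*\ge0. \tag{17}
$$
By (2), the $i$-th inequality in (17) says that $u_i$ does not give a larger Hamiltonian than $\bar u(t_i)$. The normalized collections $(\lambda_j,z_j^*)$ form a compact set. The finite intersection property therefore derives (3) from the claim.

*Step 2: rescaling.* Suppose that the claim is false. Discard the inactive inequalities, normalize $\varphi_0(\bar X)=0$, and count the cost among the inequalities. Choose $\theta_k\downarrow0$ such that
$$\varphi_j(\bar X+\theta_kBy)/\theta_k\to\psi_j(y)$$
locally uniformly for all $j$. Adjoin the functions $-y_i$ as further inequality functions $\psi_j$.

Every Fréchet subgradient of a locally uniform limit is a limit of Fréchet subgradients of the approximating functions at nearby points [8]. Hence all limiting subgradients of $\sigma\psi_j$ lie in the compact set $A_j^\sigma=B^T\partial^L(\sigma\varphi_j)(\bar X)$. For an adjoined function, let $A_j^+$ consist of its gradient. Since (17) has no solution, compactness gives $c>0$ with
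$$
\Big|\sum_j\mu_j\xi_j\Big|\ge c\sum_j\mu_j\qquad(\mu_j\ge0,\ \xi_j\in A_j^{\sigma_j}). \tag{18}
$$
Here $\sigma_j=+$ for inequalities, and $\sigma_j$ is arbitrary for equalities.

Let $R(y)$ have the components $(\psi_j(y)+1)_+$ for inequalities and $\psi_j(y)$ for equalities. At a minimizer $y^*$ of $|R(y)|+c|y|/2$ we have $R(y^*)=0$, since otherwise the chain and sum rules for $\partial^L$ contradict (18). Thus all inequality functions are negative on a closed ball about $y^*$.

On this ball, $\varphi_j(G(\theta_ky))/\theta_k\to\psi_j(y)$ uniformly. If $r_2=0$, this contradicts optimality. Otherwise, optimality shows that for large $k$ the equality components of these approximations have no common zero in the ball.

Let $\Psi$ be the vector of equality functions $\psi_j$. Let $\chi$ be a locally uniform limit of $\Psi(y^*+\theta y)/\theta$ along a sequence $\theta\downarrow0$. On every compact set, $\chi$ is a uniform limit of continuous maps without zeros. The subgradients of $\sigma\chi_j$ again lie in $A_j^\sigma$. Minimizing $|\chi(y)-z|+c|y|/2$ for any given $z$ shows that $\chi$ is onto. For $r_2=1$ this contradicts the intermediate value theorem.

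*Step 3: two equations.* Number the components of $\chi$ by $j=1,2$. For each $j$ and $\sigma$, choose a connected component $S_j^\sigma$ of the open set $\{\sigma\chi_j>0\}$ for which
$$C_j^\sigma=S_j^\sigma\cap\{\sigma\chi_j\ge1\}$$
is nonempty. The set $C_j^\sigma$ is closed and coincides near each of its points with $\{\sigma\chi_j\ge1\}$. Its limiting normals therefore lie in $\mathbb R_+A_j^{-\sigma}$.

For $\alpha>0$, minimize $|y-y'|+\alpha|y|$ over $C_1^\sigma\times C_2^\tau$. If $y\ne y'$ at a minimizer, we obtain a normal to the first set and a unit normal to the second whose sum has norm at most $\alpha$. For small $\alpha$ this contradicts (18). Hence $S_1^\sigma\cap S_2^\tau\ne\emptyset$ for all four pairs of signs.

Send each corner $(\sigma,\tau)$ of $[-1,1]^2$ to a point of $S_1^\sigma\cap S_2^\tau$. Extend this map over the side on which the $j$-th coordinate equals $\sigma$ by a curve in $S_j^\sigma$. Then extend it continuously over the square. By the Poincaré–Miranda theorem, every continuous map sufficiently close to $\chi$ on the image of the square has a zero there. This contradicts Step 2 and proves the claim. ∎
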